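# Pilot sample size and worst-case variance of the semiparametric Cross Entropy method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric Cross Entropy method estimates $\ell=\mathbb P(X_1+\cdots+X_d>\gamma)$ by sampling from the marginals of the zero-variance density. Its efficiency theory assumes exact marginals, although in practice they are learned from a pilot sample. We take a fixed number $d\ge3$ of positive i.i.d. jumps. For Weibull jumps of shape $\alpha<1$, we find the exact exponent of the second moment of the implemented estimator, conditionally on a warm-started Gibbs pilot of size $\ell^{-\beta+o(1)}$, $0\le\beta\le1$. If $\alpha>\ln(3/2)/\ln2$, logarithmic efficiency holds if and only if $\beta$ reaches an explicit positive value. With exact marginals, we show that the second moment is $O(\ell^{d/(d-1)})$ for every subexponential law, and that this exponent is attained by one such law along a sequence of thresholds. For some light-tailed laws the variance is unbounded.

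## 1. Introduction

Let $X_1,\ldots,X_d$ be positive i.i.d. jumps with a density, where $d\ge3$ is fixed. The quantity to be estimated is
$$\ell=\mathbb P(S(\mathbf X)>\gamma),\qquad S(\mathbf x)=x_1+\cdots+x_d,\qquad\gamma\to\infty .$$
An estimator is logarithmically efficient if its second moment is $\ell^{2+o(1)}$. For crude Monte Carlo the second moment is $\ell$.

Building on [6], Botev, Ridder and Rojas-Nandayapa [7] proposed to run a Gibbs sampler on the zero-variance density, estimate its marginals, and use their product for importance sampling. They give efficiency results for Weibull, Pareto and exponential-class jumps under the assumption of exact marginals, and they leave the effect of the pilot run open. A main attraction of the method is that it appears to handle all Weibull shapes, whereas the Asmussen–Kroese (AK) estimator has the critical shape $\alpha_0=\ln(3/2)/\ln2\approx0.585$ [2, 3]. We determine how far this theory extends in two directions.

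First, we include the pilot run, for Weibull jumps with $\alpha<1$ and pilot size $n=\ell^{-\beta+o(1)}$, $0\le\beta\le1$. Second moments are taken conditionally on the pilot. Theorem 1 gives the exact exponent for the estimator used in the experiments of [7], with an independent or warm-started Gibbs pilot. If $n$ is polynomial in $\gamma$, this exponent equals that of the AK estimator. For $\alpha>\alpha_0$, efficiency requires $n$ to be exponentially large in $\gamma^\alpha$, and we identify the critical rate. Theorem 2 treats the plain product estimator with an independent pilot. It needs an exponentially large pilot for every $\alpha<1$.

Second, we keep exact marginals and vary the jump law. The worst-case exponent over subexponential laws is $d/(d-1)$, even among laws with nonincreasing hazard rate (Theorem 3). Hazard rate twisting, which uses a one-parameter family of product densities, is logarithmically efficient for such laws [5, 14]. For light tails, the variance can diverge along a sequence of thresholds (Theorem 4).

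The analysis of parametric Cross Entropy in [8] also treats the optimal density as known. Aeckerle-Willems, Klebanov and Weissmann [1] bound the error of importance sampling with a proposal learned from a Markov chain, and give a worst-case lower bound for kernel proposals. Their rates are in the sample sizes and do not describe the rare-event limit. The idea that a neglected region can dominate the variance goes back to Glasserman and Wang [11]. Here that region is random, and its extent depends on the pilot size.

Section 2 defines the estimators. Sections 3 and 4 deal with estimated and exact marginals, respectively, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. Semiparametric Cross Entropy estimators

### 2.1. Exact marginals

Write $F$ and $f$ for the distribution function and density of a jump, $\overline F=1-F$, and $f(\mathbf x)=\prod_if(x_i)$. Let $\overline F_{d-1}$ be the tail of a sum of $d-1$ jumps. The zero-variance density and its marginals are
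$$\pi(\mathbf x)=\frac{f(\mathbf x)\,\mathbb I\{S(\mathbf x)>\gamma\}}{\ell},\qquad \pi_i(y)=\frac{f(y)\,\overline F_{d-1}(\gamma-y)}{\ell}.$$
Importance sampling from $\prod_i\pi_i$ gives an unbiased estimator $Z$ with
$$\mathbb EZ^2=\mathbb E_f\Big[\mathbb I\{S(\mathbf X)>\gamma\}\prod_{i=1}^d\frac{\ell}{\overline F_{d-1}(\gamma-X_i)}\Big].\tag{1}$$

### 2.2. Estimated marginals

Given a pilot sample $\mathbf X_1,\ldots,\mathbf X_n$, the method estimates each marginal by averaging the full conditional densities. We write the estimate as $f(y)r_i(y)$ and put
$$c_{k,i}=\Big(\gamma-\sum_{j\ne i}X_{k,j}\Big)^+.$$
We consider two estimators from [7].

**The basic estimator** has pilot target $\pi$, so that
$$r_i(y)=\frac1n\sum_{k=1}^n\frac{\mathbb I\{y>c_{k,i}\}}{\overline F(c_{k,i})},\qquad i\le d.\tag{2}$$
It draws independent $Y_i\sim fr_i$ and returns $\mathbb I\{S(\mathbf Y)>\gamma\}/\prod_ir_i(Y_i)$. Its second moment given the pilot is
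$$V_B=\int_{S(\mathbf y)>\gamma}\ \prod_{i=1}^d\frac{f(y_i)}{r_i(y_i)}\,\mathrm d\mathbf y.\tag{3}$$
All such integrals are restricted to the set where every $r_i(y_i)$ is positive.

**The modified estimator** is the one used in the experiments of [7]. It combines the exchangeability argument of [3] with the decomposition of [13]:
$$\ell=1-F(\gamma)^d+d\,\mathbb P(\mathbf X\in D),\qquad D=\{\mathbf x>0:\ S(\mathbf x)>\gamma,\ \max_{i<d}x_i<x_d<\gamma\}.$$
The pilot target is $\widetilde\pi=f\,\mathbb I_D/\mathbb P(\mathbf X\in D)$, so that
$$r_i(y)=\frac1n\sum_{k=1}^n\frac{\mathbb I\{c_{k,i}<y<X_{k,d}\}}{\overline F(c_{k,i})-\overline F(X_{k,d})},\qquad i<d.\tag{4}$$
The last coordinate is drawn from its exact conditional density. For $\mathbf y\in(0,\gamma)^{d-1}$ let
$$z(\mathbf y)=\max\Big\{\gamma-\sum_{i<d}y_i,\ \max_{i<d}y_i\Big\},\qquad q(\mathbf y)=\overline F(z(\mathbf y))-\overline F(\gamma).$$
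The estimator is $1-F(\gamma)^d+d\,q(\mathbf Y)/\prod_{i<d}r_i(Y_i)$, with independent $Y_i\sim fr_i$. Its second moment $V_M$ given the pilot is within a factor $2$ of
$$(1-F(\gamma)^d)^2+d^2I,\qquad I=\int_{(0,\gamma)^{d-1}}q(\mathbf y)^2\prod_{i<d}\frac{f(y_i)}{r_i(y_i)}\,\mathrm d\mathbf y.\tag{5}$$

**Remark 1 (Gibbs pilot).** A Gibbs pilot obtains $\mathbf X_{k+1}$ from $\mathbf X_k$ by resampling coordinates $1,\ldots,d$ in turn from their conditional laws under the target. We call it *warm-started* if the density of $\mathbf X_1$ is at most $\ell^{-o(1)}$ times the target density. This includes the stationary chain. For Weibull jumps and target $\widetilde\pi$, it also includes the easily simulated start from $f$ conditioned on
$$B_0=(1,2)^{d-1}\times(\gamma-1,\gamma),$$
by (7) below.

## 3. Robustness Properties with Estimated Marginals

**Assumption 1.** Throughout this section $d\ge3$ and $\overline F(x)=e^{-x^\alpha}$ with $0<\alpha<1$. We put $L=\gamma^\alpha$ and assume $(\ln n)/L\to\beta\in[0,1]$.

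By subexponentiality $\ell\sim de^{-L}$, so $n=\ell^{-\beta+o(1)}$. For $t\in[0,1]$ define
$$h(t)=1-(1-t)^\alpha,\qquad J(t)=t^\alpha+(1-t)^\alpha-1 .$$
The function $J$ is symmetric about $1/2$. On $[0,1/2]$ it increases strictly from $0$ to $\beta_1=2^{1-\alpha}-1$. Let $u\in[0,1/2]$ solve
$$J(u)=\min\{\beta,\beta_1\}.$$

**Theorem 1.** *Let the pilot be an i.i.d. sample or a warm-started Gibbs sample from $\widetilde\pi$. Then, in probability,*
$$\frac{\ln V_M}{\ln\ell}\ \longrightarrow\ \kappa(\beta):=\min_{1\le j\le d}\big\{(j+1)j^{-\alpha}+(j-1)h(u)\big\}.\tag{6}$$
*If $\alpha\le\alpha_0$, then $\kappa(\beta)=2$ for all $\beta$. If $\alpha>\alpha_0$, then $\kappa(\beta)=2$ if and only if*
$$\beta\ \ge\ \beta_0:=J\big(1-(3\cdot2^{-\alpha}-1)^{1/\alpha}\big)>0 .$$
*For $\beta>0$, the conditional bias is $O(\ell^2)$ with probability tending to one.*

**Theorem 2.** *(a) Let the pilot be an i.i.d. sample from $\pi$, with $n\to\infty$. Then the basic estimator is conditionally unbiased with probability tending to one and, in probability,*
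$$\frac{\ln V_B}{\ln\ell}\ \longrightarrow\ 2-(1-u)^\alpha+u^\alpha .$$
*The limit equals $2$ if and only if $\beta\ge\beta_1$. It equals $1$, the crude Monte Carlo value, when $\beta=0$.*

*(b) Let the pilot be a stationary Gibbs sample from $\pi$, with $\beta<\beta_1$. With probability tending to one, the conditional mean of the basic estimator is at most $(1/d+o(1))\ell$.*

**Example 1.** The table gives the critical rates and, for $d=10$, the exponent obtained with a polynomial pilot.

| $\alpha$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\beta_0$ | 0.11 | 0.18 | 0.14 | 0.07 |
| $\beta_1$ | 0.32 | 0.23 | 0.15 | 0.07 |
| $\kappa(0)$ | 1.98 | 1.85 | 1.65 | 1.38 |

The runs with $\alpha=0.6$ and $\alpha=0.9$ in Table 1 of [7] use $n=10^3$, and all satisfy $n>\ell^{-\beta_0}$. Their good performance is therefore consistent with Theorem 1.

We prove the theorems by bounding $r_i$ from both sides and inserting the bounds in (3) and (5).

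### 3.1. The pilot sample

Let $\mu$ denote the target, $\pi$ or $\widetilde\pi$. The positive constants $c,C$ do not depend on $\gamma$, which is always taken large. Since $B_0\subset D$,
$$c\gamma^{\alpha-1}e^{-L}\le\mathbb P(\mathbf X\in B_0)\le\mathbb P(\mathbf X\in D)\le\ell\le Ce^{-L}.\tag{7}$$
Both normalizing constants are thus $e^{-L+o(L)}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$. The law of a warm-started pilot has density at most $e^{o(L)}$ with respect to the stationary one. Hence it suffices to prove w.o.p. statements when every pilot point has law $\mu$.

**Lemma 1.** *Let $N_B$ be the number of pilot points in a set $B$. For an i.i.d. pilot, and for the stationary Gibbs pilot with target $\widetilde\pi$,*
$$\operatorname{Var}N_B\le C\gamma^{d+2}\,n\,\mu(B).$$

The proof is in the Appendix. For $0<s<1/2$, call a point *$s$-concentrated* if one coordinate exceeds $(1-s)\gamma$ and the others sum to less than $s\gamma$.

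**Lemma 2.** *The points that are not $s$-concentrated have $\mu$-probability at most $e^{-(J(s)-o(1))L}$.*

*Proof.* Put $U(\mathbf x)=\sum_ix_i^\alpha$. Under $f$, $U$ is a sum of $d$ standard exponential variables. By (7),
$$\mu\big(U\ge(1+J(s))L\big)\le e^{-(J(s)-o(1))L}.$$
Now suppose that $S(\mathbf x)>\gamma$ and $U(\mathbf x)<(1+J(s))L$, and let $v\gamma$ be the largest coordinate. If $v\le1/2$, then $U\ge(v\gamma)^{\alpha-1}S>2^{1-\alpha}L$. If $1/2\le v\le1-s$, subadditivity of $x^\alpha$ gives $U\ge(1+J(v))L$. Both contradict the bound on $U$, so $v>1-s$. The sum $R$ of the other coordinates then satisfies $R^\alpha\le U-v^\alpha L<s^\alpha L$. ∎

**Lemma 3.** *Let $\beta<\beta_1$, $u<s<1/2$ and $0<\varepsilon<1/(2d)$. For both (2) and (4), w.o.p.,*
$$r_i(y)\le e^{(h(s)+\varepsilon)L}\ \text{ for all }y\le(1-s)\gamma,\qquad r_i(y)\le e^{(h(2\varepsilon)+\varepsilon)L}\ \text{ for all }y\le2\varepsilon\gamma .$$

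*Proof.* The mean of $fr_i$ is the $i$-th marginal of $\mu$. For fixed $t\in(0,1)$ this gives
$$\mathbb E\,r_i(t\gamma)\le e^{L+o(L)}\,\overline F_{d-1}((1-t)\gamma)=e^{(h(t)+o(1))L}.$$
By Markov's inequality, $r_i(t\gamma)\le e^{(h(t)+\varepsilon)L}$ w.o.p. for $t=s$ and $t=2\varepsilon$.

In both cases $r_i$ is nondecreasing on $(0,\gamma/d]$, since $x_d>\gamma/d$ on $D$. This proves the second bound.

As $J(s)>\beta$, Lemma 2 and a union bound show that w.o.p. all pilot points are $s$-concentrated. Then $c_{k,i}>(1-s)\gamma$ if $i$ is the large coordinate of $\mathbf X_k$, and $c_{k,i}<s\gamma$ otherwise. For $\widetilde\pi$, the large coordinate is the last one. So any term of (2) or (4) that is nonzero at some $y\le(1-s)\gamma$ is also nonzero at $s\gamma$. Hence $r_i(y)\le r_i(s\gamma)$ for these $y$. ∎

**Lemma 4.** *Let $\beta>0$ and $\varepsilon>0$, and let the pilot be as in Lemma 1. The following hold w.o.p.*

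*(a) For (4), and all $x$ with $0<\gamma x\le\gamma-1$,*
$$r_i(\gamma x)\ge e^{(\rho(x)-\varepsilon)L},\qquad\rho(x)=h(\min\{x,1-x,u\}).$$

*(b) For (2), fixed $s\in(0,u)$, and all $x>0$,*
$$r_i(\gamma x)\ge e^{(\rho_s(x\wedge1)-\varepsilon)L},\qquad \rho_s(x)=\begin{cases}h(s),&s<x\le1-s,\\ h(x),&\text{otherwise.}\end{cases}$$

*Proof.* By symmetry of $\pi$ we may assume $i<d$ in both parts. If $\mu(B)=e^{-(b+o(1))L}$ with $b<\beta$, then Lemma 1 and Chebyshev's inequality give $N_B\ge n\mu(B)/2$ w.o.p.

First take $B=B_0$, for which $b=0$. Since $d\ge3$, pilot points in $B_0$ have $c_{k,i}=0$. Therefore
$$r_i(y)\ge e^{-o(L)}\tag{8}$$
for $0<y\le\gamma-1$ in case (a), and for all $y>0$ in case (b).

Next fix $t\in(0,1)$ with $J(t)<\beta$, where $t<1/2$ in case (a). Let $B$ be the box
$$x_i\in(t\gamma+1,t\gamma+2),\qquad x_d\in((1-t)\gamma-1,(1-t)\gamma),\qquad x_j\in(0,1)\ \text{ for }j\ne i,d.$$
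It lies in the support of $\mu$ and has $b=J(t)$. Its pilot points satisfy $t\gamma-d<c_{k,i}<t\gamma+1$. Each of them therefore contributes at least $e^{(t^\alpha-o(1))L}/n$ to $r_i(y)$, provided $t\gamma+1\le y\le(1-t)\gamma-1$ in case (a), or $y\ge t\gamma+1$ in case (b). For these $y$,
$$r_i(y)\ge e^{(t^\alpha-J(t)-o(1))L}=e^{(h(t)-o(1))L}.\tag{9}$$

Choose $\delta>0$ so that $h$ varies by at most $\varepsilon/2$ on intervals of length $2\delta$. In case (b), also require $2\delta<u-s$. Then (9) holds w.o.p. for all admissible multiples $t$ of $\delta$, as there are finitely many.

In case (a), put $m=\min\{x,1-x,u\}$. In case (b), put $m=x\wedge s$ if $x\le1-s$, and $m=x\wedge1$ otherwise. The claimed exponent is $h(m)-\varepsilon$. If $m\le2\delta$, use (8). Otherwise use (9) with a multiple $t\in[m-2\delta,m-\delta]$ of $\delta$. This $t$ is admissible because it lies in $(0,u)$ or, in case (b), in $(1-u,1)$. ∎

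The next lemma solves the minimization problems to which these bounds lead. It is proved in the Appendix.

**Lemma 5.** *Let $\mathbf x\in[0,1]^d$ with $\sum_ix_i\ge1$.*

*(a) If $x_d=\max_ix_i$, then $\sum_{i<d}(x_i^\alpha+\rho(x_i))+2x_d^\alpha\ge\kappa(\beta)$.*

*(b) For $0<s<1/2$, $\ \sum_{i\le d}(x_i^\alpha+\rho_s(x_i))\ge2-(1-s)^\alpha+s^\alpha$.*

*(c) $\kappa(\beta)=2$ if and only if $h(u)\ge2-3\cdot2^{-\alpha}$.*

### 3.2. Modified estimator

*Proof of Theorem 1.* The first term in (5) is $e^{-2L+o(L)}$, which corresponds to $j=1$ in (6). It remains to estimate $I$.

*Upper bound.* We claim that w.o.p. the bound of Lemma 4(a) holds wherever $r_i>0$ on $(0,\gamma-1]$. For $\beta>0$ this is the lemma. For $\beta=0$ we have $\rho=0$, and every positive value of $r_i$ is at least $1/n=e^{-o(L)}$.

On $(0,\gamma-1]^{d-1}$, use $q\le e^{-z^\alpha}$ and apply Lemma 5(a) to $(\mathbf y,z(\mathbf y))/\gamma$. The integrand of $I$ is at most
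$$e^{-(\kappa(\beta)-d\varepsilon)L}\prod_{i<d}\alpha y_i^{\alpha-1},$$
so this region contributes at most $L^{d-1}e^{-(\kappa(\beta)-d\varepsilon)L}$.

On the remaining region, $q\le\overline F(\gamma-1)\le e^{1-L}$. Since $\beta\le1$, we also have
$$\int_0^\gamma\frac{f(y)}{r_i(y)}\,\mathrm dy\le e^{\varepsilon L}+n\overline F(\gamma-1)\le2e^{\varepsilon L}.$$
This region thus contributes at most $Ce^{-(2-d\varepsilon)L}$. As $\kappa(\beta)\le2$ and $\varepsilon$ is arbitrary, the upper bound on $V_M$ follows.

*Lower bound.* If $\beta\ge\beta_1$, then $h(u)=1-2^{-\alpha}\ge2-3\cdot2^{-\alpha}$. So $\kappa(\beta)=2$, and the first term in (5) suffices.

Let $\beta<\beta_1$, and take $s,\varepsilon$ as in Lemma 3. By Lemma 2, the first pilot point is $\varepsilon$-concentrated w.o.p. Its term in (4) makes every $r_i$ positive on $[\varepsilon\gamma,(1-\varepsilon)\gamma]$.

For $2\le j\le d$, restrict $I$ to the box
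$$y_1,\ldots,y_{j-1}\in(\gamma/j,\gamma/j+1),\qquad y_j,\ldots,y_{d-1}\in(\varepsilon\gamma,\varepsilon\gamma+1).$$
There $z\le\gamma/j+1$, so $q\ge e^{-(j^{-\alpha}+o(1))L}$. Lemma 3 gives, w.o.p.,
$$-\frac{\ln I}L\le(j+1)j^{-\alpha}+(j-1)(h(s)+\varepsilon)+(d-j)\big(\varepsilon^\alpha+h(2\varepsilon)+\varepsilon\big)+o(1).$$
Letting $\varepsilon\downarrow0$ and $s\downarrow u$ proves (6).

*Critical rate.* By Lemma 5(c), $\kappa(\beta)=2$ if and only if $(1-u)^\alpha\le3\cdot2^{-\alpha}-1$. For $\alpha\le\alpha_0$ the right-hand side is at least $1$. For $\alpha>\alpha_0$ it lies in $(2^{-\alpha},1)$, and the inequality is equivalent to $\beta\ge\beta_0$.

*Bias.* For $\beta>0$, every $r_i$ is positive on $(0,\gamma-1]$ w.o.p. The sampler then misses only points of $D$ with at least two coordinates above $\gamma-1$. The absolute bias is at most $d^2\overline F(\gamma-1)^2=O(\ell^2)$. ∎

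**Remark 2 (Comparison with the AK estimator).** The AK estimator is $d\,\overline F(z(\mathbf Y))$ with independent $Y_i\sim f$. The computation above, with $r_i\equiv1$, shows that its second moment is $\ell^{\kappa(0)+o(1)}$. The additional region where some $Y_i>\gamma$ contributes only $O(\ell^3)$. A pilot of size $\ell^{-o(1)}$ therefore does not improve the AK exponent for any $\alpha<1$.

### 3.3. Basic estimator

*Proof of Theorem 2.* (a) Each pilot point has $c_{k,i}=0$ with probability $\overline F_{d-1}(\gamma)/\ell\to(d-1)/d$. Since $n\to\infty$, with probability tending to one all $r_i$ are positive on $(0,\infty)$. On this event the estimator is conditionally unbiased and $V_B\ge\ell^2$.

*Upper bound.* If $\beta=0$, then $V_B\le n^d\ell=\ell^{1+o(1)}$. Let $\beta>0$ and $0<s<u$. The measure $e^{(y\wedge\gamma)^\alpha}f(y)\,\mathrm dy$ has mass $L+1$. Lemmas 4(b) and 5(b), with $x_i=(y_i/\gamma)\wedge1$, give w.o.p.
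$$V_B\le(L+1)^d\,e^{-(2-(1-s)^\alpha+s^\alpha-d\varepsilon)L}.$$
Let $\varepsilon\downarrow0$ and $s\uparrow u$.

*Lower bound.* For $\beta\ge\beta_1$, the bound $V_B\ge\ell^2$ suffices. Otherwise take $s,\varepsilon$ as in Lemma 3 and restrict (3) to
$$y_1\in((1-s)\gamma-1,(1-s)\gamma),\quad y_2\in(s\gamma,s\gamma+1),\quad y_3,\ldots,y_d\in(\varepsilon\gamma,\varepsilon\gamma+1).$$
On this box $S(\mathbf y)>\gamma$. With probability tending to one,
$$-\frac{\ln V_B}L\le(1-s)^\alpha+s^\alpha+2(h(s)+\varepsilon)+(d-2)\big(\varepsilon^\alpha+h(2\varepsilon)+\varepsilon\big)+o(1).$$
Letting $\varepsilon\downarrow0$ and $s\downarrow u$ gives the claimed limit.

(b) Fix $s\in(u,1/2)$. The chain passes through at most $nd$ states, counting those within a sweep, and each has law $\pi$. By Lemma 2, all of them are $s$-concentrated w.o.p.

Two $s$-concentrated points that differ in only one coordinate have their large coordinate in the same position. This position, say $i$, is therefore the same throughout the run. Then $c_{k,i}>\gamma/2$ for all $k$, and $r_i$ vanishes on $(0,\gamma/2]$. The conditional mean is at most
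$$\mathbb P(S(\mathbf X)>\gamma,\ X_1>\gamma/2)\le\ell/d+(d-1)\overline F(\gamma/2)^2=(1/d+o(1))\ell.\qquad∎$$

## 4. Robustness Properties with Exact Marginals

We now drop Assumption 1 and return to the estimator $Z$ of Section 2.1, still with fixed $d\ge3$. Write $\lambda=f/\overline F$ for the hazard rate and $\Lambda=-\ln\overline F$.

### 4.1. Heavy-tailed case

**Theorem 3.** *(a) For every subexponential law with a density on $(0,\infty)$, $\ \mathbb EZ^2=O(\ell^{d/(d-1)})$.*

*(b) There is a subexponential law with nonincreasing hazard rate such that, for each $d\ge3$, along some sequence $\gamma\to\infty$,*
$$\mathbb EZ^2\ge c\,\ell^{d/(d-1)}\,(\ln(1/\ell))^{-2d}.$$

*Proof.* (a) We use the Loomis–Whitney inequality for product measures [10]. If $\mathbf X$ has independent coordinates and each $\varphi_i\ge0$ does not depend on coordinate $i$, then
$$\mathbb E\prod_{i=1}^d\varphi_i(\mathbf X)\le\prod_{i=1}^d\big(\mathbb E\varphi_i(\mathbf X)^{d-1}\big)^{1/(d-1)}.$$

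Put $\ell'=\overline F_{d-1}(\gamma)$ and $\xi_i=\overline F_{d-1}(\sum_{j\ne i}X_j)$. Under $f$, $\xi_i$ is uniform on $(0,1)$ and does not depend on $X_i$. On $\{S(\mathbf X)>\gamma\}$ we have $\overline F_{d-1}(\gamma-X_i)\ge\xi_i\vee\ell'$. Moreover,
$$\mathbb E(\xi_i\vee\ell')^{1-d}=(\ell')^{2-d}+\int_{\ell'}^1t^{1-d}\,\mathrm dt\le2(\ell')^{2-d}.$$
Taking $\varphi_i=1/(\xi_i\vee\ell')$ and using (1), we obtain
$$\mathbb EZ^2\le\ell^d\big(2(\ell')^{2-d}\big)^{d/(d-1)}.$$
Subexponentiality gives $\ell'/\ell\to(d-1)/d$, which proves (a).

(b) Set $b_1=1$ and $\lambda=1$ on $[0,1)$. With $\Lambda_j=\Lambda(b_j)$, define recursively for $j\ge2$
$$H_j=e^{\Lambda_{j-1}/2},\qquad b_j=(1+H_j)b_{j-1},\qquad\lambda=1/b_{j-1}\ \text{ on }[b_{j-1},b_j).$$
Then $\Lambda_j=\Lambda_{j-1}+H_j\ge j$, and
$$\Lambda(x)=\Lambda_{j-1}-1+x/b_{j-1},\qquad b_{j-1}\le x\le b_j.\tag{10}$$

Pitman's criterion [15] states that $F$ is subexponential if $\lambda$ is nonincreasing with limit zero and $\int_0^\infty\lambda(x)e^{x\lambda(x)-\Lambda(x)}\,\mathrm dx<\infty$. The integral over $[b_{j-1},b_j)$ equals $H_je^{1-\Lambda_{j-1}}=e^{1-\Lambda_{j-1}/2}$. These terms are summable, so the criterion applies.

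For large $j$, take $t=b_j/(d-1)$ and $\gamma=dt$. By (10), $\Lambda_j\le\Lambda(\gamma)\le\Lambda_j+1$, so $\ell$ is of order $e^{-\Lambda_j}$.

Restrict (1) to the box $(t,t+b_{j-1})^d$, whose sides lie in $[b_{j-1},b_j]$. On this box $S(\mathbf X)>\gamma$ and
$$\overline F_{d-1}(\gamma-X_i)\le\overline F_{d-1}(b_j-b_{j-1})\le d\,e^{1-\Lambda_j}\le C\ell .$$
Each side has probability $(1-e^{-1})e^{-\Lambda(t)}$, and (10) gives $\Lambda(t)\le\Lambda_{j-1}+\Lambda_j/(d-1)$. Hence
$$\mathbb EZ^2\ge c\,e^{-d\Lambda_{j-1}}\,e^{-d\Lambda_j/(d-1)}.$$
The result follows from $e^{-d\Lambda_{j-1}}=H_j^{-2d}\ge\Lambda_j^{-2d}$. ∎

### 4.2. Light-tailed case

The light-tailed analysis in [7] assumes that $\overline F(\gamma+x)/\overline F(\gamma)\to e^{-\theta x}$ for some $\theta>0$. This condition cannot be replaced by two-sided bounds on the hazard rate.

**Theorem 4.** *For each $d\ge3$ there is a law with $1\le\lambda\le1+2d^2(d+1)$ such that $\mathbb EZ^2\ge e^\gamma$ along some sequence $\gamma\to\infty$.*

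*Proof.* Let $\lambda=1+2d^2(d+1)$ on the intervals $[j!,(1+1/d)j!]$, $j>d$, and $\lambda=1$ elsewhere. Take $t=j!$ and $\gamma=dt$.

The interval starting at $t$ adds $A=2(d+1)\gamma$ to $\Lambda(x)-x$. The earlier intervals add $o(\gamma)$ in total, and the later ones lie beyond $\gamma$. Thus
$$\ell\ge\overline F(t)^d=e^{-\gamma-o(\gamma)},\qquad\overline F(\gamma)=e^{-\gamma-A-o(\gamma)}.$$
For large $j$ we have $(\gamma-1)/(d-1)\ge(1+1/d)t$, so a union bound gives $\overline F_{d-1}(\gamma-1)\le de^{-A}$.

Restricting (1) to the event $\{X_1>\gamma,\ X_2,\ldots,X_d<1\}$, we find
$$\mathbb EZ^2\ge\frac{\ell^d\,\overline F(\gamma)\,F(1)^{d-1}}{(de^{-A})^{d-1}}\ge e^{(d-2)A-(d+1)\gamma-o(\gamma)}\ge e^{\gamma}.\qquad∎$$

## 5. Conclusions

The efficiency theory of [7] depends on both of its restrictions, exact marginals and particular jump laws. For Weibull shapes in $(\alpha_0,1)$, the modified estimator is logarithmically efficient only after an exponentially long pilot run. Faster mixing would not remove this cost, because independent and warm-started Gibbs pilots have the same critical rate. With exact marginals, the best exponent valid for all subexponential laws is $d/(d-1)$, which approaches the crude Monte Carlo value as $d$ grows.

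For subexponential laws with nonincreasing hazard rate, a defensive mixture [12] restores efficiency. Averaging each of the $d$ marginals with a hazard-rate-twisted density gives a second moment at most $2^d$ times that of twisting alone.

Apart from Theorem 2(b), our negative results concern second moments. They do not exclude accuracy with high probability in the sense of [4]. We have not determined the pilot size needed for bounded relative error.

## 6. Appendix

### 6.1. Proof of Lemma 1

The i.i.d. case is immediate. For the Gibbs sampler we use the canonical path method (see [9]). Let $\|\cdot\|$ be the norm of $L^2(\widetilde\pi)$, and let $P_i$ be conditional expectation given all coordinates except the $i$-th. The transition operator of one sweep is $Q=P_1\cdots P_d$.

*Step 1: a path towards a vertex.* Let $\mathbf v=(0,\ldots,0,\gamma)$ and $N=\lceil\gamma\rceil$. For $\mathbf x\in D$, the points
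$$\mathbf x^{(a)}=\mathbf v+(a/N)(\mathbf x-\mathbf v),\qquad a=N,N-1,\ldots,1,$$
lie in $D$. The function $U(\mathbf x)=\sum_ix_i^\alpha$ is concave, and its derivative at $\mathbf x$ in the direction $\mathbf v-\mathbf x$ is
$$\alpha\Big(x_d^{\alpha-1}(\gamma-x_d)-\sum_{i<d}x_i^\alpha\Big)\le\alpha x_d^{\alpha-1}(\gamma-S(\mathbf x))<0.$$
Hence $U(\mathbf x^{(a)})\le U(\mathbf x)$.

Pass from $\mathbf x^{(a)}$ to $\mathbf x^{(a-1)}$ one coordinate at a time. First raise the last coordinate, which moves by at most $1$, and then lower the others. Every point $\mathbf w$ on this path lies in $D$ and satisfies $U(\mathbf w)\le U(\mathbf x)+1$. Also $w_i\le x_i$ for $i<d$, and $w_d\le dx_d$. Therefore
$$\frac{f(\mathbf x)}{f(\mathbf w)}=e^{U(\mathbf w)-U(\mathbf x)}\prod_i(w_i/x_i)^{1-\alpha}\le ed .$$
At each stage, $\mathbf x\mapsto\mathbf w$ is an affine map with determinant at least $N^{-d}$. If the path starts from $\mathbf X\sim\widetilde\pi$, each of its points thus has density at most $edN^d\,\widetilde\pi$.

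*Step 2: an independent endpoint.* The path ends in $(0,1)^{d-1}\times(\gamma-1,\gamma)$. Let $\mathbf Y$ be independent of $\mathbf X$, with law $f$ conditioned on $B_0$. Extend the path by replacing coordinates $1,\ldots,d$ in turn with those of $\mathbf Y$. The new points lie in $D$, since their first and last coordinates already sum to more than $\gamma$.

After $j<d$ replacements, the density is at most $edN^d(F(2)-F(1))^{-j}\,\widetilde\pi$. This follows by integrating the replaced coordinates out of the bound in Step 1. The endpoint $\mathbf Y$ has density at most $C\gamma^{1-\alpha}\widetilde\pi$, by (7).

We have joined $\mathbf X$ to $\mathbf Y$ by $dN$ single-coordinate moves, through points of density at most $C\gamma^d\,\widetilde\pi$.

*Step 3: contraction.* Let $\varphi\in L^2(\widetilde\pi)$ have mean zero. Along a move in coordinate $i$, the increments of $\varphi$ and $\varphi-P_i\varphi$ coincide. Independence and Minkowski's inequality give
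$$\|\varphi\|^2\le\mathbb E(\varphi(\mathbf X)-\varphi(\mathbf Y))^2\le C\gamma^{d+2}\max_i\|\varphi-P_i\varphi\|^2 .$$
We finish with a standard estimate for products of orthogonal projections. Put $\varphi_{d+1}=\varphi$ and $\varphi_i=P_i\varphi_{i+1}$, so that $\varphi_1=Q\varphi$. Since $\varphi_i$ lies in the range of $P_i$,
$$\|\varphi-P_i\varphi\|^2\le\|\varphi-\varphi_i\|^2\le d\sum_{j=1}^d\|\varphi_{j+1}-\varphi_j\|^2=d\big(\|\varphi\|^2-\|Q\varphi\|^2\big).$$
Thus $\|Q\varphi\|\le(1-c\gamma^{-d-2})\|\varphi\|$. Taking $\varphi=\mathbb I_B-\widetilde\pi(B)$ and summing the covariances proves the lemma. ∎

### 6.2. Proof of Lemma 5

Put $\psi(x)=x^\alpha+h(x)$. Then $\psi(0)=0$ and $\psi(x)+\psi(1-x)=2$. On $(0,1/2]$,
$$\psi''(x)=\alpha(\alpha-1)\big(x^{\alpha-2}-(1-x)^{\alpha-2}\big)\le0 .$$
It follows that
$$\sum_i\psi(x_i)\ge2\qquad\text{whenever }x_i\ge0,\ \sum_ix_i=1.\tag{11}$$
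Indeed, if all $x_i\le1/2$, concavity gives $\psi(x_i)\ge2x_i$. If, say, $x_1>1/2$, it gives $\sum_{i>1}\psi(x_i)\ge\psi(1-x_1)$. Inequality (11) is of Hornich–Hlawka type; compare [16].

(a) Let $\chi(x)=x^\alpha+\rho(x)$. It equals $\min\{\psi(x),x^\alpha+h(u)\}$ on $[0,1/2]$ and $\min\{1,x^\alpha+h(u)\}$ on $[1/2,1]$. So $\chi$ is nondecreasing on $[0,1]$ and concave on $[0,1/2]$.

By monotonicity we may rescale $\mathbf x$ so that $\sum_ix_i=1$. On the polytope $\{0\le x_i\le x_d,\ \sum_ix_i=1\}$ we have $x_i\le1/2$ for $i<d$. The objective is therefore concave, and its minimum is attained at a vertex. At a vertex, $j$ coordinates including $x_d$ equal $1/j$, and the rest vanish.

For $j=1$ the value is $2$. For $j\ge2$ it is the smaller of
$$(j+1)j^{-\alpha}+(j-1)h(u)\qquad\text{and}\qquad(j-1)\psi(1/j)+2j^{-\alpha}.$$
Since $h(x)\le x^\alpha$, the second expression is at least $j\psi(1/j)$, which is at least $2$ by (11). All vertex values are thus at least $\kappa(\beta)$.

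(b) As $\rho_s$ is nondecreasing, we may again assume $\sum_ix_i=1$. Let $G=\{i:s<x_i\le1-s\}$. Then $\sum_{i\in G}(x_i-s)\le1-2s$. This is clear for $|G|\le1$, and follows from $\sum_ix_i=1$ otherwise. Since $h$ is convex and increasing,
$$\sum_{i\in G}\big(h(x_i)-h(s)\big)\le h(1-s)-h(s)=(1-s)^\alpha-s^\alpha .$$
Subtracting this from (11) proves (b).

(c) For real $t\ge1$ let $g(t)=(t+1)t^{-\alpha}+(t-1)h(u)$. Then $g(1)=2$, and the stated condition is $g(2)\ge2$, which is clearly necessary. For sufficiency, note that
$$g'(t)=t^{-\alpha-1}\big((1-\alpha)t-\alpha\big)+h(u),\qquad g''(t)=\alpha t^{-\alpha-2}\big(1+\alpha-(1-\alpha)t\big).$$
So $g'$ increases up to $(1+\alpha)/(1-\alpha)$ and is positive from there on. If $g(2)\ge g(1)$, then $g'\ge0$ somewhere in $[1,2]$, and hence on all of $[2,\infty)$. It follows that $g(j)\ge2$ for every integer $j\ge1$. ∎
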